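\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\dirac}{\mathbf e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{An elementary proof of the high-probability rates\\
for distribution estimation under $\chi^2$-divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Louati (2025) determined the minimax high-probability rate for estimating a
discrete distribution under $\chi^2$-divergence, as well as the rate of the
Laplace estimator. We give short, self-contained proofs of these results. The
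upper bounds follow from the Cauchy--Schwarz inequality, a Chernoff bound for the
square roots of the counts, and a union bound. They need no Poisson sampling, no
moment inequality and no prior result on the Hellinger distance. The lower bounds
are also proved from first principles, and every constant is improved. Finally,
the bound stated for the Laplace estimator needs an extra term when the alphabet
is much larger than the sample, and we supply this term.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem setting}

Let $X_1,\dots,X_n$ be independent draws from an unknown distribution
$P=(p_1,\dots,p_d)$ on $\{1,\dots,d\}$, and let $N_j$ be the number of draws equal
to $j$. The error of an estimate $Q=(q_1,\dots,q_d)$ is measured by
\begin{equation}\label{eq:chi}
  \chi^2(P,Q)=\sum_{j=1}^d\frac{(p_j-q_j)^2}{q_j}
  =\sum_{j=1}^d\frac{p_j^2}{q_j}-1 .
\end{equation}
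The empirical distribution has infinite loss as soon as the sample misses a class
of positive probability. The usual remedy is the add-$\lambda$ estimator
\begin{equation}\label{eq:add}
  \wh P_n^{\lambda}=\Big(\frac{N_j+\lambda}{n+\lambda d}\Big)_{1\leq j\leq d},
\end{equation}
which for $\lambda=1$ is the Laplace estimator. We are interested in bounds on the
loss that hold for every $P$ with probability $1-\delta$. Throughout, we write
\[
  L=\log(1/\delta).
\]

The main result of Louati \cite{Lou25} is that, for $d\leq n$ and $L$ at most of
order $n$, the best such bound has order
\begin{equation}\label{eq:rate}
  r(n,d,\delta)=\frac dn+\frac{\sqrt d\,L}{n}+\frac{dL^2}{n^2},
\end{equation}
and is attained by \eqref{eq:add} with $\lambda=\max\{1,L/\sqrt d\}$. The same
paper shows that the Laplace estimator has rate $(d+L^2)/n$, which no estimator
that is optimal at constant confidence can improve.

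\paragraph{Main question.}
The term $L^2$ reflects a tail that is heavier than exponential. For this reason
the proof in \cite{Lou25} sets the Chernoff method aside and estimates moments of
all orders. We ask whether the sharp rates can nonetheless be obtained from Chernoff
and union bounds alone, and we show that they can.

\subsection{Related work}

\paragraph{Hellinger and Kullback--Leibler losses.}
The squared Hellinger error of the empirical distribution is of order $(d+L)/n$
with probability $1-\delta$; see \cite{Can20,Agr22}. For the Kullback--Leibler
loss, the sharp high-probability rates are due to Mourtada \cite{Mou26}, and
nearly sharp ones were found independently in \cite{HOE25}. Mourtada's upper
bounds were later transferred to conditional distributions in \cite{Lou26}. Shang
\cite{Sha26} characterizes the expected Kullback--Leibler loss of \eqref{eq:add}
for each $P$.

\paragraph{The $\chi^2$ loss and the existing proof.}
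Rates in expectation appear in \cite{KOPS15}, and a high-probability bound of order
$d\log(d/\delta)/n$ in \cite{ABCY23}. The only earlier proof of the sharp rates
that we know of is that of \cite{Lou25}, which adapts the method of \cite{Mou26}.
It obtains the upper bounds through ten lemmas, with two decompositions of the
loss for two ranges of $\delta$. A Hellinger term is controlled by the concentration
inequality of \cite{Agr22}. The contribution of underestimated classes is
Poissonized, dominated by a sum of independent heavy-tailed variables, and then
bounded with Lata{\l}a's moment inequality \cite{Lat97}. In the lower bounds, the
term $d/n$ is imported from \cite[Proposition~1]{Mou26}.

\paragraph{Our contribution.}
We work with the residuals $Z_j=(\sqrt{N_j}-\sqrt{np_j})^2$.
\begin{itemize}
\item A pointwise inequality bounds the loss of \eqref{eq:add} in terms of the single
  statistic $\sum_j Z_j^2$ (Lemma~\ref{lem:reduction}). It treats underestimated and
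  overestimated classes alike, and it holds for every $\lambda\geq1$.
\item A union bound shows that, with probability $1-\delta$, the $m$-th largest
  residual is at most $\log(4ed/m)+L/m$ for all $m$. Summing the squares gives
  a bound of order $d+L^2$ (Lemma~\ref{lem:sum}). Both upper bounds follow by
  substituting the value of $\lambda$.
\item In the lower bounds, one application of Cauchy--Schwarz yields both
  $\delta$-dependent terms of \eqref{eq:rate} with no case analysis
  (Lemma~\ref{lem:tail}). A symmetry argument yields the term $d/n$
  (Lemma~\ref{lem:base}).
\end{itemize}

The proofs invoke no result from the works above, but several ideas are borrowed.
The estimators and rates are those of \cite{Lou25}, and comparing the loss with
Hellinger-type quantities is also the starting point of \cite{Mou26,Lou25}.
Lemma~\ref{lem:chernoff} is a version for several coordinates of Okamoto's
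square-root bound for the binomial law \cite{Oka59}. Bounding a norm through order
statistics is a known device; see for instance \cite{Lat11,BLT18}. The two-point
distributions of Lemma~\ref{lem:tail} come from \cite{Mou26,HOE25}, and part~(ii) of
that lemma repeats the argument of \cite[Lemma~2]{Lou25}. Lemma~\ref{lem:base} uses
a hypercube in the manner of Assouad \cite{Ass83}, and hides masses of order $1/n$
on a random support as in \cite{Mou26}.

\paragraph{Summary of the bounds.}
Our theorems are numbered as in \cite{Lou25}. Table~\ref{tab} compares the two sets
of statements. Our upper bounds also have failure probability $\delta$ in place of
$4\delta$.

\begin{table}[ht]
\centering\small
\caption{Constants and ranges of validity. For the first row with $d>n$, see
Remark~\ref{rem}.}
\label{tab}
\medskip
\begin{tabular}{clllll}
\toprule
 & & \multicolumn{2}{l}{\textbf{In \cite{Lou25}}}
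   & \multicolumn{2}{l}{\textbf{Here}}\\
Thm. & Rate & Constant & Range & Constant & Range\\
\midrule
\ref{thm:1} & $(d+L^2)/n$ & $25900$ & $2<L<n/6$ & $65$ & $L>0$\\
\ref{thm:2} & $(d+L^2)/(\kappa n)$ & $1/10000$ & $d\geq4000$, $6.32\kappa<L<n$
  & $1/100$ & $d\geq5$, $5\kappa\leq L\leq n$\\
\ref{thm:3} & $r(n,d,\delta)$ & $91190$ & $2<L<n/6$ & $65$ & $L>0$\\
\ref{thm:4} & $r(n,d,\delta)$ & $1/5000$ & $d\geq5000$, $1<L<n$
  & $1/100$ & $d\geq5$, $1\leq L\leq n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}

We write $[d]=\{1,\dots,d\}$, $\Delta_d$ for the set of distributions on $[d]$, and
$\dirac_j$ for the point mass at $j$. In \eqref{eq:chi} we use the conventions
$0/0=0$ and $a/0=+\infty$ for $a>0$. An estimator is a map
$\Phi:[d]^n\to\Delta_d$, and $\wh P_n=\Phi(X_1,\dots,X_n)$. The symbols $\P_P$ and
$\E_P$ refer to a sample drawn from $P$. The expected count of class $j$ is
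$\mu_j=np_j$, so that $Z_j=(\sqrt{N_j}-\sqrt{\mu_j})^2$. Logarithms are natural.

\section{Main results}

\subsection{Guarantees for the Laplace estimator}

\subsubsection{Upper bound}

\begin{theorem}\label{thm:1}
Let $n\geq1$, $d\geq2$, $\delta\in(0,1)$ and $P\in\Delta_d$. With probability at
least $1-\delta$,
\begin{equation}\label{eq:thm1}
  \chi^2(P,\wh P_n^{1})\leq\frac{65\,d+30\,L^2}{n}+\frac{30\,dL^2}{n^2}.
\end{equation}
If $d\leq n$, the right-hand side is at most $65\,(d+L^2)/n$.
\end{theorem}

\begin{remark}\label{rem}
Theorem~1 of \cite{Lou25} states the bound $25900\,(d+L^2)/n$ for all $d$, although
its proof uses $d\leq n$, through the hypothesis $\lambda\leq n/d$ of Lemma~3
there. Inequality~\eqref{eq:thm1} implies that bound whenever
$\min\{d,L^2\}\leq800\,n$. A restriction of this form cannot be avoided:
Appendix~\ref{app} shows that the bound is false when $\min\{d,L^2\}\geq10^6\,n$.
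\end{remark}

\subsubsection{Lower bound for estimators that ignore the confidence level}

The next theorem concerns estimators whose loss is of order $d/n$ with positive
probability, for instance those whose expected loss is at most $\kappa d/n$. None of
them has a better rate than the Laplace estimator.

\begin{theorem}\label{thm:2}
Let $n\geq d\geq5$ and $\kappa\geq1$. Suppose that the estimator $\wh P_n$ satisfies
\begin{equation}\label{eq:kappa}
  \P_P\big(\chi^2(P,\wh P_n)\leq\kappa d/n\big)>0
  \qquad\text{for all }P\in\Delta_d .
\end{equation}
Then for each $\delta\in[e^{-n},e^{-5\kappa}]$ there is $P\in\Delta_d$ with
\[
  \P_P\Big(\chi^2(P,\wh P_n)\geq\frac{d+L^2}{100\,\kappa n}\Big)\geq\delta .
\]
\end{theorem}

\subsection{Minimax guarantees for confidence-dependent estimators}

\subsubsection{Upper bound}

Smoothing more heavily at high confidence gives the rate \eqref{eq:rate}. No
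relation between $n$, $d$ and $\delta$ is required.

\begin{theorem}\label{thm:3}
Let $n\geq1$, $d\geq2$, $\delta\in(0,1)$ and $\lambda_\delta=\max\{1,L/\sqrt d\}$.
For every $P\in\Delta_d$, with probability at least $1-\delta$,
\[
  \chi^2(P,\wh P_n^{\lambda_\delta})
  \leq65\Big(\frac dn+\frac{\sqrt d\,L}{n}+\frac{dL^2}{n^2}\Big).
\]
\end{theorem}

\subsubsection{Lower bound for arbitrary estimators}

\begin{theorem}\label{thm:4}
Let $n\geq d\geq5$ and $\delta\in[e^{-n},e^{-1}]$. For every estimator $\wh P_n$,
which may depend on $\delta$, there is $P\in\Delta_d$ with
\[
  \P_P\bigg(\chi^2(P,\wh P_n)\geq
  \frac1{100}\Big(\frac dn+\frac{\sqrt d\,L}{n}+\frac{dL^2}{n^2}\Big)\bigg)
  \geq\delta .
\]
\end{theorem}

Theorems~\ref{thm:3} and~\ref{thm:4} contain the corresponding statements of
\cite{Lou25}, and together they identify \eqref{eq:rate} as the minimax rate.

\section{Proofs}

The two subsections are independent of each other.

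\subsection{Lower bounds}

The terms that involve $\delta$ come from the event that the sample shows only one
class.

\begin{lemma}\label{lem:tail}
Let $d\geq5$ and $\delta\in[e^{-n},1)$. For every estimator $\wh P_n$ there is
$P\in\Delta_d$ such that, with probability at least $\delta$,
\begin{itemize}
\item[(i)] $\displaystyle\chi^2(P,\wh P_n)\geq
  \frac1{20}\Big(\frac{\sqrt d\,L}{n}+\frac{dL^2}{n^2}\Big)$;
\item[(ii)] $\displaystyle\chi^2(P,\wh P_n)\geq\frac{L^2}{20\,\kappa n}$, provided
  that \eqref{eq:kappa} holds and $L\geq5\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Q=\Phi(1,\dots,1)$ and choose $j\geq2$ with $q_j$ minimal, so that
$q_1+(d-1)q_j\leq1$. Put $\rho=1-e^{-L/n}$, which is at least $L/(2n)$ because
$L\leq n$. Under $P=(1-\rho)\dirac_1+\rho\,\dirac_j$, the sample is $(1,\dots,1)$
with probability $\delta$. It therefore suffices to bound $\chi^2(P,Q)$ from below.
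We may assume $q_1,q_j>0$, since the loss is otherwise infinite.

(i) Let $x=\rho(\sqrt{d-1}-1)$. By Cauchy--Schwarz,
\[
  1+\chi^2(P,Q)\geq
  \Big(\frac{(1-\rho)^2}{q_1}+\frac{\rho^2}{q_j}\Big)\big(q_1+(d-1)q_j\big)
  \geq\big(1-\rho+\rho\sqrt{d-1}\big)^2=1+2x+x^2 .
\]
For $d\geq5$ we have $\sqrt{d-1}-1\geq\sqrt{d/5}$. Hence
$x\geq\sqrt d\,L/(\sqrt{20}\,n)$, which gives (i).

(ii) Condition \eqref{eq:kappa} for the distribution $\dirac_1$ gives
$\kappa d/n\geq\chi^2(\dirac_1,Q)\geq(d-1)q_j$. Thus
$q_j\leq5\kappa/(4n)\leq\rho/2$, and
$\chi^2(P,Q)\geq(\rho-q_j)^2/q_j\geq\rho^2/(4q_j)\geq L^2/(20\kappa n)$.
\end{proof}

The term $d/n$ comes from classes that are too rare to be observed.

\begin{lemma}\label{lem:base}
Let $n\geq d\geq5$. For every estimator $\wh P_n$ there is $P\in\Delta_d$ such that
$\chi^2(P,\wh P_n)\geq d/(80n)$ with probability at least $3/8$.
\end{lemma}

\begin{proof}
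Form $m=\lfloor(d-1)/2\rfloor\geq d/4$ disjoint pairs of classes in $[d-1]$. Let
$\sigma$ select one class in each pair, uniformly at random. Let $P_\sigma$ give
mass $\alpha=1/(8n)$ to each selected class and the remaining mass to class $d$,
and draw the sample from $P_\sigma$. Let $U$ be the number of pairs that the sample
misses. Since $\E[m-U]\leq mn\alpha=m/8$, Markov's inequality gives
$\P(U\geq m/2)\geq3/4$.

Now condition on the sample, which fixes $U$ and $Q=\wh P_n$. All selections
compatible with the sample have the same likelihood. So $\sigma$ has the same
conditional law as the selection $\sigma'$ obtained by switching it in every missed
pair. Each of the $2U$ classes $j$ in these pairs has mass $\alpha$ under one of
$P_\sigma,P_{\sigma'}$ and mass $0$ under the other. Its contribution to
$\chi^2(P_\sigma,Q)+\chi^2(P_{\sigma'},Q)$ is therefore
\[
  \frac{(\alpha-q_j)^2}{q_j}+q_j=\frac{\alpha^2}{q_j}+2q_j-2\alpha
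  \geq(2\sqrt2-2)\alpha\geq\frac{4\alpha}5 .
\]
One of the two losses is thus at least $4\alpha U/5$, and so
$\chi^2(P_\sigma,Q)\geq4\alpha U/5$ with conditional probability at least $1/2$.
Altogether, $\chi^2(P_\sigma,\wh P_n)\geq2\alpha m/5\geq d/(80n)$ with probability at
least $3/8$. The same then holds for some fixed value of $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:2} and~\ref{thm:4}]
In both theorems $\delta\leq e^{-1}<3/8$. Take the distribution from
Lemma~\ref{lem:base} or from Lemma~\ref{lem:tail}, whichever gives the larger bound,
and use $\max\{a/80,\,b/20\}\geq(a+b)/100$. Part~(i) of Lemma~\ref{lem:tail} then
gives Theorem~\ref{thm:4}. Part~(ii) gives Theorem~\ref{thm:2}, since $\kappa\geq1$.
\end{proof}

\subsection{Upper bounds}

Let $k=\min\{n,d\}$, let $J$ be a fixed set of $k$ classes with the largest
probabilities $p_j$, and put
\[
  V=\sum_{j\in J}Z_j^2 .
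\]
In the main case $d\leq n$, this is simply the sum over all classes. We first bound
the loss in terms of $V$.

\begin{lemma}\label{lem:reduction}
For every sample and every $\lambda\geq1$,
\[
  1+\chi^2(P,\wh P_n^\lambda)\leq
  \Big(1+\frac{\lambda d}{n}\Big)\Big(1+\frac{2\lambda k+2V/\lambda}{n}\Big).
\]
\end{lemma}

\begin{proof}
Expanding $Z_j$ shows that $\mu_j=\sqrt{N_j}\,(2\sqrt{\mu_j}-\sqrt{N_j})+Z_j$. By
Cauchy--Schwarz,
\begin{equation}\label{eq:key}
  \frac{\mu_j^2}{N_j+\lambda}
  \leq\big(2\sqrt{\mu_j}-\sqrt{N_j}\big)^2+\frac{Z_j^2}{\lambda}
  =2\mu_j-N_j+2Z_j+\frac{Z_j^2}{\lambda}
  \leq2\mu_j-N_j+\lambda+\frac{2Z_j^2}{\lambda}.
\end{equation}
We use this for $j\in J$. If $j\notin J$, then $n$ other classes are at least as
likely as $j$, so $\mu_j\leq1$ and $\mu_j^2/(N_j+\lambda)\leq\mu_j$. Summing over $j$,
\[
  \sum_{j=1}^d\frac{\mu_j^2}{N_j+\lambda}
  \leq n+\sum_{j\in J}(\mu_j-N_j)+\lambda k+\frac{2V}\lambda
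  \leq n+2\lambda k+\frac{2V}\lambda ,
\]
because $\sum_{j\in J}(\mu_j-N_j)$ is zero if $d\leq n$ and at most $n=k$ otherwise.
Multiplying by $(n+\lambda d)/n^2$ turns the left-hand side into
$1+\chi^2(P,\wh P_n^\lambda)$, by \eqref{eq:chi}.
\end{proof}

It remains to bound $V$. The counts are dependent, but their joint generating
function is explicit, which is all that a Chernoff bound needs.

\begin{lemma}\label{lem:chernoff}
For every $S\subset[d]$ and $t>0$, we have
$\P_P(Z_j>t\text{ for all }j\in S)\leq(2e^{-t})^{|S|}$.
\end{lemma}

\begin{proof}
Fix one of the $2^{|S|}$ sign vectors $\varepsilon\in\{-1,1\}^S$, and let $A$ be the
event that $\varepsilon_j(\sqrt{N_j}-\sqrt{\mu_j})>\sqrt t$ for all $j\in S$. It
suffices to show that $\P_P(A)\leq e^{-t|S|}$. Put
$a_j=\sqrt{\mu_j}+\varepsilon_j\sqrt t$. We may assume that $\mu_j>0$ and $a_j>0$
for all $j\in S$, since otherwise $\P_P(A)=0$. Let
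$\theta_j=\log(a_j^2/\mu_j)$. By independence of the draws,
\[
  \E_P\exp\Big(\sum_{j\in S}\theta_jN_j\Big)
  =\Big(1+\sum_{j\in S}p_j(e^{\theta_j}-1)\Big)^n
  \leq\exp\Big(\sum_{j\in S}(a_j^2-\mu_j)\Big).
\]
On $A$, both $N_j-a_j^2$ and $\theta_j$ have sign $\varepsilon_j$. Using also
$\log u\geq1-1/u$ with $u=a_j/\sqrt{\mu_j}$, we get
\[
  \theta_jN_j\geq\theta_ja_j^2\geq2a_j^2-2a_j\sqrt{\mu_j}=(a_j^2-\mu_j)+t
  \qquad(j\in S).
\]
Markov's inequality now gives $\P_P(A)\leq e^{-t|S|}$.
\end{proof}

\begin{lemma}\label{lem:sum}
With probability at least $1-\delta$, we have $V\leq15\,(k+L^2)$.
\end{lemma}

\begin{proof}
Sort $(Z_j)_{j\in J}$ as $Z_{(1)}\geq\dots\geq Z_{(k)}$, and let
$t_m=\log(4ek/m)+L/m$. By Lemma~\ref{lem:chernoff} and a union bound over the
subsets of $J$ of size $m$,
\[
  \P_P\big(Z_{(m)}>t_m\big)\leq\binom km\big(2e^{-t_m}\big)^m
  \leq\Big(\frac{2ek}{m}\,e^{-t_m}\Big)^m=2^{-m}\delta .
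\]
So, with probability at least $1-\delta$, we have $Z_{(m)}\leq t_m$ for all
$m\leq k$. Moreover $\sum_m m^{-2}\leq2$ and
\[
  \sum_{m=1}^k\log^2\frac{4ek}{m}\leq k\int_0^1\log^2\frac{4e}{u}\,\mathrm du
  =k\big((2+\log4)^2+1\big)\leq13k .
\]
On this event, the triangle inequality in $\mathbb R^k$ gives
$\sqrt V\leq\sqrt{13k}+\sqrt2\,L\leq\sqrt{15(k+L^2)}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:1} and~\ref{thm:3}]
On the event of Lemma~\ref{lem:sum}, we have
$2\lambda k+2V/\lambda\leq32\lambda k+30L^2/\lambda$ for all $\lambda\geq1$. Expanding
the product in Lemma~\ref{lem:reduction} and using $k\leq d$, we obtain
\begin{equation}\label{eq:master}
  \chi^2(P,\wh P_n^\lambda)\leq
  \frac{33\,\lambda d+30\,L^2/\lambda}{n}+\frac{32\,\lambda^2dk+30\,dL^2}{n^2}
  \qquad\text{for all }\lambda\geq1 .
\end{equation}
Taking $\lambda=1$ and using $k\leq n$ gives Theorem~\ref{thm:1}. For
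$\lambda=\lambda_\delta$, we have
\[
  \lambda d\leq d+\sqrt d\,L,\qquad
  L^2/\lambda\leq\sqrt d\,L,\qquad
  \lambda^2dk\leq(d+L^2)k\leq dn+dL^2 .
\]
The right-hand side of \eqref{eq:master} is then at most
$65\,d/n+63\sqrt d\,L/n+62\,dL^2/n^2$, which gives Theorem~\ref{thm:3}.
\end{proof}

\appendix
\section{The Laplace estimator on very large alphabets}
\label{app}

We justify the last claim of Remark~\ref{rem}. Theorem~1 of \cite{Lou25} asserts
that the probability below is at most $4\delta$.

\begin{fact}
Let $\delta\in(e^{-n/6},e^{-2})$ and suppose that $M=\min\{d,L^2\}/n\geq10^6$, as is
the case for $d=n^2$, $L=n/7$ and $n$ large. Then there is $P\in\Delta_d$ with
\[
  \P_P\Big(\chi^2(P,\wh P_n^1)\geq25900\,\frac{d+L^2}{n}\Big)\geq5\delta .
\]
\end{fact}

\begin{proof}
Let $\rho=1-(5\delta)^{1/n}$ and $P=(1-\rho)\dirac_1+\rho\,\dirac_2$. Since
$10^3\leq L\leq n$, we have $\rho\geq(L-\log5)/(2n)\geq L/(4n)$. With probability
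$5\delta$, class $2$ is not observed and receives mass $1/(n+d)$. In that case,
\[
  1+\chi^2(P,\wh P_n^1)\geq\rho^2(n+d)\geq\frac{dL^2}{16n^2}
  \geq\frac M{32}\cdot\frac{d+L^2}{n}.
\]
The claim follows from $M/32\geq31250$ and $(d+L^2)/n\geq1$.
\end{proof}

\end{document}
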